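\documentclass[11pt,reqno]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{example}[theorem]{Example}

\newcommand{\dk}{\mathrm{d}_\mathrm{K}}
\newcommand{\Sn}{\mathbb{S}_n}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\title{\textbf{Enumeration and Parity Threshold of Single-Error-Detecting Codes with the Kendall-$\tau$ Metric}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The largest codes of minimum Kendall-$\tau$ distance two are the two cosets of the alternating group. We determine asymptotically the number of all codes of minimum distance at least two, and show that almost all of them lie in one coset, apart from $(1+o(1))\,n!/2^n$ codewords. More generally, we give a code $\mC$ the weight $\lambda^{|\mC|}$ and obtain an asymptotic formula for the total weight whenever $C\log n/n\le\lambda\le1$, where $C$ is an absolute constant. We also locate the point at which the parity structure appears. For $\lambda=c/n$ with $c$ fixed, a random code is split asymptotically evenly between the cosets if $c\le e$, and in an explicit uneven ratio if $c>e$.
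\end{abstract}

\bigskip

\section{Introduction}

In rank modulation, data is stored as a permutation and an error exchanges two neighbouring entries. The number of errors separating two permutations is their Kendall-$\tau$ distance~\cite{JSB,BM}. A code detects a single error precisely when its minimum distance is at least two. The basic example is the alternating group $A_n$, which plays the role of the parity-check code.

Jany and Ravagnani~\cite{JR} bound the size of a code of minimum distance greater than $\binom t2$ by $n!/t!$, and call a code $t$-balanced if it attains this value. They prove that for $t\ge2$ the only such codes are the two cosets of $A_n$, with $t=2$; for this case see also~\cite[Thm.~11]{BE}. Their theorem concerns only the largest codes. It leaves open whether the distance condition imposes a parity check on typical codes too, how dense a code must be for this to happen, and how many codes there are.

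For binary codes these questions have a long history. Korshunov and Sapozhenko~\cite{KS} proved that there are $(2\sqrt e+o(1))2^{2^{d-1}}$ binary codes of length $d$ and minimum distance at least two. Giving a code $\mC$ the weight $\lambda^{|\mC|}$ leads to the hard-core model on the cube. Building on Sapozhenko's container lemma~\cite{Sap}, Galvin~\cite{Gal} and Jenssen and Perkins~\cite{JP} analysed this model for $\lambda\ge d^{-1/3+o(1)}$. Jenssen, Malekshahian and Park~\cite{JMP} reached $\lambda\ge d^{-1/2+o(1)}$. Other well-expanding graphs are treated in~\cite{CEGK}. Long-range order near the scale $1/d$ is studied for regular bipartite graphs by Hadas and Peled~\cite{HP}, and for lattices in~\cite{Lat}. The graph of the Kendall-$\tau$ metric, the permutahedron, expands much less than the cube~\cite{CDE}. We know of no earlier asymptotic count or sharp threshold for it.

We prove two main results. The first (Theorem~\ref{thm:count}) gives the total weight of all codes of minimum distance at least two up to a factor $1+o(1)$, throughout the range $C\log n/n\le\lambda\le1$. For $\lambda=1$ it says that the number of these codes is
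\[
(2+o(1))\,2^{n!/2}\exp\Bigl(\frac{n!}{2^n}+\frac{(n-1)(3n-8)}{2}\cdot\frac{n!}{4^n}+\cdots\Bigr),
\]
with $\lfloor\log_2n\rfloor-1$ explicitly defined terms in the exponent. Almost all of them lie in a $2$-balanced code, apart from $(1+o(1))n!/2^n$ codewords. The second result (Theorem~\ref{thm:threshold}) determines how a random code splits between the two cosets when $\lambda=c/n$ and $c>0$ is fixed. The split is asymptotically even if and only if $c\le e$. At $c=e$ the code has $(1+o(1))(n-1)!$ codewords. The range in which $n\lambda\to\infty$ but $\lambda<C\log n/n$ is covered by neither theorem.

The first result rests on a new container bound (Section~\ref{sec:containers}), which measures a code by the cheapest cut separating its even region from its odd region. The proof uses the Kleitman--Winston algorithm~\cite{KW} and the enumeration of an eigenspace of small dimension, a device from~\cite{ABS} that was applied to independent sets in~\cite{CDKP}. The passage to a cluster expansion (Section~\ref{sec:count}) follows~\cite{JP}. For the second result (Section~\ref{sec:threshold}) we borrow from~\cite{Lat} the idea of comparing opposite observations on a sparse set through their unions and intersections. We combine it with eigenspace enumeration and with an entropy argument in the tradition of~\cite{Kahn}.

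\section{Detecting Codes for the Kendall-$\tau$ Metric}

This section introduces the random model and collects the geometric facts that we need. Logarithms are natural unless a base is shown, and $n$ is always sufficiently large.

\begin{notation}
Permutations in $\Sn$ are composed as functions and $s_i=(i\ \,i+1)$, so that $xs_i$ is obtained from $x$ by exchanging the entries in positions $i$ and $i+1$. The graph $\Gamma$ on $\Sn$ joins $x$ to each $xs_i$. Its path metric is the Kendall-$\tau$ distance $\dk$, and left multiplications are automorphisms. The graph is regular of degree $d=n-1$ and bipartite, with classes $V_0=A_n$ and $V_1=\Sn\setminus A_n$ of size $M=n!/2$.

We write $N(U)$ for the set of vertices with a neighbour in $U$, and $\partial U$ for the set of edges with exactly one end in $U$. The matrix $P$ is the adjacency matrix of $\Gamma$ divided by $d$. Norms and inner products refer to the counting measure.
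\end{notation}

\begin{definition}
A \emph{detecting code} is a set $\mC\subseteq\Sn$ with no two elements at distance one. We allow $|\mC|\le1$, which does not affect our asymptotics, and put $\mC_i=\mC\cap V_i$. For $\lambda>0$, the \emph{weight} of $\mC$ is $\lambda^{|\mC|}$ and $Z_n(\lambda)$ is the total weight of all detecting codes. The \emph{random code} with parameter $\lambda$ equals $\mC$ with probability $\lambda^{|\mC|}/Z_n(\lambda)$. We set
\[
\theta=\log(1+\lambda),\qquad \rho=\lambda/(1+\lambda).
\]
\end{definition}

A ball of radius $r$ in $\Gamma$ has at most $n^r$ elements. We also use the standard fact that a graph of maximum degree at most $\Delta$ has at most $(e\Delta)^k$ connected sets of size $k$ containing a given vertex. Finally, we note that
\begin{equation}\label{eq:once}
\text{if $s_i$ occurs exactly once in some word for $x$, then it occurs in every word for $x$.}
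\end{equation}
Indeed, $s_i$ is the only generator that does not preserve $\{1,\dots,i\}$.

\begin{lemma}\label{lem:geom}
The following hold.
\begin{itemize}
\item[(i)] If $A\subseteq V_0$ or $A\subseteq V_1$, then $|N(A)|\ge|A|$ and $|N(A)|\ge|A|(n-|A|)$.
\item[(ii)] If $\emptyset\ne U\subseteq\Sn$, then $|\partial U|\ge|U|(d-\log_2|U|)$ and $|\partial U|\ge n^{-2}\min\{|U|,n!-|U|\}$.
\item[(iii)] For integers $r,L\ge1$ we have $P^{2r}(x,x)\le(r^2/d)^r$ and $P^L(x,y)\le(2L)^Ld^{-\dk(x,y)}$.
\end{itemize}
\end{lemma}

\begin{proof}
Sending a permutation to its set of inversions embeds $\Gamma$ in a cube. Hence two vertices have at most two common neighbours, so $|N(A)|\ge d|A|-2\binom{|A|}2$. Together with regularity, this gives (i).

A set $U$ in a cube spans at most $\frac12|U|\log_2|U|$ edges, which gives the first bound in (ii); compare~\cite[Prop.~1.8]{CDE}. Every $g\in\Sn$ is a product of at most $\binom n2$ generators, so at most $2\binom n2|\partial U|$ vertices $x$ satisfy $\one_U(x)\ne\one_U(xg)$. Summing over $g$ gives $|U|(n!-|U|)\le n!\binom n2|\partial U|$, and the second bound follows.

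By~\eqref{eq:once}, a word of length $2r$ for the identity uses at most $r$ different generators, so there are at most $d^rr^{2r}$ such words. Now let $\ell=\dk(x,y)\le L$. Every word for $x^{-1}y$ contains a reduced word for it as a subword, and all the reduced words use the same set of at most $\ell$ generators~\cite[Sect.~1.4]{BB}. So there are at most $2^LL^Ld^{L-\ell}$ words of length $L$ for $x^{-1}y$. This proves~(iii).
\end{proof}

Part (iii) implies that $P$ has few large eigenvalues. We will use this in the following form.

\begin{lemma}\label{lem:net}
Let $W\subseteq\Sn$, let $\delta,\eta\in(0,1]$, and let $r\ge1$ be an integer. Let $P_W$ be the principal submatrix of $P$ on $W$. Let $\Pi$ be the orthogonal projection onto the span of the eigenvectors of $P_W$ whose eigenvalues have modulus at least $\delta$. There is a set $\mathcal N\subseteq\mathbb R^W$ with
\[
\log|\mathcal N|\le|W|\Bigl(\frac{r^2}{\delta^2d}\Bigr)^r\log\frac3\eta
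\]
such that for every $U\subseteq W$ some $z\in\mathcal N$ satisfies $\|\Pi\one_U-z\|_2\le\eta\sqrt{|W|}$.
\end{lemma}

\begin{proof}
The rank $D$ of $\Pi$ satisfies $D\delta^{2r}\le\operatorname{tr}P_W^{2r}\le|W|(r^2/d)^r$. The vectors $\Pi\one_U$ lie in a $D$-dimensional ball of radius $\sqrt{|W|}$, which is covered by at most $(3/\eta)^D$ balls of radius $\eta\sqrt{|W|}$.
\end{proof}

\section{Interface Cost and the Container Bound}\label{sec:containers}

In this section and the next we assume that
\begin{equation}\label{eq:range}
C\,\frac{\log n}{n}\le\lambda\le1,
\end{equation}
where $C$ is a sufficiently large absolute constant. Implied constants, and the constants $c_1,c_2$, are absolute and do not depend on $C$. Note that $\theta\ge\lambda/2$.

The subsets of one coset have total weight $(1+\lambda)^M$. Our aim is to show that codes which are even in one region and odd in another weigh much less. We measure this behaviour as follows.

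\begin{definition}
For a detecting code $\mC$ and a set $U\subseteq\Sn$, let
\[
f_\mC(U)=\frac{|\partial U|}{d}+|N(\mC_0)\setminus U|+|N(\mC_1)\cap U|.
\]
We say that $\mC$ is \emph{confined} to $W\subseteq\Sn$ if $\mC_0\cup N(\mC_0)\subseteq W$. In that case its \emph{interface cost} is $\tau_W(\mC)=\min\{f_\mC(U):U\subseteq W\}$.
\end{definition}

\begin{example}
Let $W=\Sn$. A subset of $V_1$ has cost $0$, as $U=\emptyset$ shows, and so does a subset of $V_0$, as $U=\Sn$ shows. A code with $k$ even words has cost at most $kd$.
\end{example}

We first cover the codes of small cost by few sets, called containers.

\begin{lemma}\label{lem:containers}
Let $t\ge n$ and $|W|\le n^{15}t$. There is a family $\mathcal Y$ of at most $\exp(O(t\log n/n))$ subsets of $\Sn$ with the following properties.
\begin{itemize}
\item[(a)] Every detecting code confined to $W$ with $\tau_W(\mC)<2t$ is contained in some $Y\in\mathcal Y$.
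\item[(b)] Every $Y\in\mathcal Y$ satisfies $Y\cap V_0\subseteq W$ and $V_1\setminus Y\subseteq W$. Moreover, either $|Y|\le M-t$ or the induced graph $\Gamma[Y]$ has maximum degree at most $d/8$.
\end{itemize}
\end{lemma}

\begin{proof}
We construct $Y$ from $\mC$ in three steps, and then count the possible outcomes.

\smallskip
\textbf{Step 1.} Apply Lemma~\ref{lem:net} with $\delta=1/2$, $\eta=n^{-15/2}$ and $r=17$. Then $\log|\mathcal N|=O(t\log n/n^2)$. Choose $U\subseteq W$ with $f_\mC(U)<2t$. The eigenvalues of $P_W$ are at most $1$, so
\[
\tfrac12\|\one_U-\Pi\one_U\|_2^2\le\langle\one_U,\one_U-P_W\one_U\rangle=|\partial U|/d<2t.
\]
Thus some $z\in\mathcal N$ has $\|\one_U-z\|_2\le3\sqrt t$. The set $U'=\{x\in W:z(x)>1/2\}$ differs from $U$ in at most $36t$ vertices. Adding or removing a vertex changes $f_\mC$ by at most $2$, so $f_\mC(U')\le74t$.

\smallskip
\textbf{Step 2.} Start with $Q_0=Q_1=\emptyset$. As long as some $x\in\mC_0$ has at least $d/2$ neighbours outside $U'\cup N(Q_0)$, add it to $Q_0$. As long as some $y\in\mC_1$ has at least $d/2$ neighbours in $U'\setminus N(Q_1)$, add it to $Q_1$. Each addition covers at least $d/2$ new elements of $N(\mC_0)\setminus U'$ or of $N(\mC_1)\cap U'$. Hence $|Q_0|+|Q_1|\le148t/d$. Let $Y_0$ consist of
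\begin{itemize}
\item all $x\in V_0$ with $\{x\}\cup N(x)\subseteq W$ that have more than $d/2$ neighbours in $U'\cup N(Q_0)$;
\item all $y\in V_1$ that lie outside $U'$ or have fewer than $d/2$ neighbours in $U'\setminus N(Q_1)$.
\end{itemize}
By construction, $\mC\subseteq Y_0$.

Call an edge \emph{bad} if it lies in $\partial U'$ or meets $(N(\mC_0)\setminus U')\cup(N(\mC_1)\cap U')$. There are at most $d\,f_\mC(U')$ bad edges. Every even vertex of $Y_0\setminus U'$ and every odd vertex of $Y_0\cap U'$ lies on more than $d/2$ of them, so there are at most $4f_\mC(U')$ such vertices. By regularity, $|V_0\cap U'|+|V_1\setminus U'|\le M+|\partial U'|/d$. Therefore $|Y_0|\le M+5f_\mC(U')\le M+370t$.

\smallskip
\textbf{Step 3.} Fix an order on $\Sn$, and start with $Y=Y_0$ and $Q_2=\emptyset$. As long as $|Y|>M-t$ and $\Gamma[Y]$ has a vertex of degree greater than $d/8$, take the first such vertex $v$. If $v\in\mC$, add $v$ to $Q_2$ and remove $N(v)$ from $Y$. Otherwise remove $v$ from $Y$. At the end we have $\mC\subseteq Y$ and $|Q_2|\le1+8\cdot371t/d$. The vertices of $V_1\setminus W$ belong to $Y_0$ and are isolated in $\Gamma[Y_0]$, so they are never removed. Hence $Y$ satisfies (b).

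\smallskip
The set $Y_0$ is determined by $(z,Q_0,Q_1)$, and Step 3 can be replayed from $Y_0$ and $Q_2$. Each $Q_i$ has at most $3000t/d$ elements and lies in $W\cup N(W)$, a set of size at most $n^{16}t$. So there are $\exp(O(t\log n/n))$ choices in all.
\end{proof}

Each container defines a cut of its own. Since $\tau_W$ is a minimum over all cuts, a code of large cost must also have large cost at this particular one. This is what bounds the weight.

\begin{lemma}\label{lem:weight}
Let $Y$ satisfy property (b) of Lemma~\ref{lem:containers}. The detecting codes $\mC\subseteq Y$ that are confined to $W$ and have $\tau_W(\mC)\ge t$ have total weight at most $2(1+\lambda)^{M-t/4}$.
\end{lemma}

\begin{proof}
This is clear if $|Y|\le M-t$, so assume that $\Gamma[Y]$ has maximum degree at most $\Delta=d/8$. Put $S=Y\cap V_0$ and $T=Y\cap V_1$. Let $h$ be the number of edges between $S$ and $T$, and let $h'$ be the number of edges between $V_0\setminus S$ and $V_1\setminus T$. By regularity,
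\[
|S|+|T|=M+(h-h')/d.
\]
The set $U^*=S\cup(V_1\setminus T)$ is contained in $W$, and $|\partial U^*|=h+h'$. Writing $\sigma=(h+h')/d$, every code under consideration satisfies
\[
t\le f_\mC(U^*)=\sigma+|N(\mC_0)\cap T|+|N(\mC_1)\cap S|.
\]
Hence $\sigma+|N(\mC_0)\cap T|\ge t/2$ or $\sigma+|N(\mC_1)\cap S|\ge t/2$. We treat the first case; the second is the same with $S$ and $T$ exchanged. The weight in the first case is at most
\begin{multline}\label{eq:tilt}
\sum_{A\subseteq S}\lambda^{|A|}(1+\lambda)^{|T|-|N(A)\cap T|}\,(1+\lambda)^{(\sigma+|N(A)\cap T|-t/2)/2}\\
=(1+\lambda)^{|S|+|T|+\sigma/2-t/4}\;\EE\prod_{y\in T}\xi_y.
\end{multline}
On the right, $A$ contains each element of $S$ independently with probability $\rho$, and $\xi_y$ equals $(1+\lambda)^{-1/2}$ if $y\in N(A)$ and $1$ otherwise.

Each element of $S$ influences at most $\Delta$ of the variables $\xi_y$. Finner's generalized H\"older inequality~\cite{Fin} therefore gives $\EE\prod_y\xi_y\le\prod_y(\EE\,\xi_y^\Delta)^{1/\Delta}$. Let $d_y\le\Delta$ be the degree of $y$ in $\Gamma[Y]$, and put $a=\theta d_y$ and $b=\theta\Delta/2$. Then $0\le a\le2b$ and
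\[
\log\EE\,\xi_y^\Delta=\log\bigl(e^{-b}+(1-e^{-b})e^{-a}\bigr).
\]
The right-hand side is convex in $a$ and vanishes at $a=0$. At $a=2b$ it is at most $\log2-b\le-b/2$, because $b$ is large by~\eqref{eq:range}. So it is at most $-a/4$ throughout, and
\[
\EE\prod_{y\in T}\xi_y\le e^{-\theta h/(4\Delta)}=(1+\lambda)^{-2h/d}.
\]
Since $|S|+|T|+\sigma/2\le M+3h/(2d)$, the quantity~\eqref{eq:tilt} is at most $(1+\lambda)^{M-t/4}$.
\end{proof}

The two lemmas combine into the main result of this section.

\begin{theorem}[Container bound]\label{thm:container}
Assume~\eqref{eq:range}, and let $t\ge n$ and $|W|\le n^{15}t$. The detecting codes confined to $W$ with $\tau_W(\mC)\ge t$ have total weight at most $(1+\lambda)^{M-t/6}$.
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:containers} and~\ref{lem:weight}, the codes with $t\le\tau_W(\mC)<2t$ have total weight at most $\exp(O(t\log n/n))(1+\lambda)^{M-t/4}$. This is at most $(1+\lambda)^{M-t/5}$ when $C$ is large. Apply this to $t,2t,4t,\dots$ and sum, using $\theta t\ge\frac C2\log n$.
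\end{proof}

\section{Enumeration and Typical Structure}\label{sec:count}

We now apply the container bound twice: globally, to show that one coset holds few codewords, and locally, to show that these codewords form only small groups.

\begin{lemma}\label{lem:global}
The detecting codes with $\min\{|\mC_0|,|\mC_1|\}>n!/n^{12}$ have total weight at most $(1+\lambda)^{M-n!/(6n^{15})}$.
\end{lemma}

\begin{proof}
Let $W=\Sn$ and $t=n!/n^{15}$, and suppose that $f_\mC(U)<t$ for some $U$. By Lemma~\ref{lem:geom}(ii), either $U$ or its complement has at most $n^2dt$ elements. In the first case $|\mC_0|\le|N(\mC_0)|\le|U|+t\le n^3t$. In the second case $|\mC_1|\le n^3t$ in the same way. So the codes in the statement have $\tau_W(\mC)\ge t$, and Theorem~\ref{thm:container} applies.
\end{proof}

\begin{definition}
A nonempty subset of a coset is \emph{linked} if it is connected in the graph that joins permutations at distance two. The \emph{components} of a subset of a coset are its maximal linked subsets. For $A\subseteq V_0$ let
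\[
w(A)=\lambda^{|A|}(1+\lambda)^{-|N(A)|}.
\]
The numbers $L_j=L_j(n,\lambda)$ are defined by the identity of formal power series
\[
\log\sum_{A\subseteq V_0}w(A)z^{|A|}=\sum_{j\ge1}L_jz^j.
\]
\end{definition}

The codes with $\mC_0=A$ have total weight $(1+\lambda)^Mw(A)$. Different components have disjoint neighbourhoods, so $w$ is multiplicative over components.

\begin{example}\label{ex:L}
Among the permutations at distance two from $x$, exactly $2(n-2)$ share one neighbour with $x$ and $\binom{n-2}2$ share two. It follows that
\[
L_1=\frac{M\lambda}{(1+\lambda)^{d}},\qquad
L_2=\frac{M\lambda^2}{2(1+\lambda)^{2d}}\left(2(n-2)\lambda+\binom{n-2}2(2\lambda+\lambda^2)-1\right).
\]
For $\lambda=1$ these are $n!/2^n$ and $\frac12(n-1)(3n-8)\,n!/4^n$.
\end{example}

\begin{lemma}\label{lem:large}
There is $c_2>0$ such that the sum of $w(A)$ over all linked $A\subseteq V_0$ with $n/2<|A|\le n!/n^{12}$ is at most $e^{-c_2\lambda n^2}$.
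\end{lemma}

\begin{proof}
Given such an $A$, choose a maximal $X\subseteq A$ with pairwise distances greater than $8$, and put $k=|X|$. Let $W$ be the set of vertices within distance $9$ of $X$. Then $A\cup N(A)\subseteq W$ and $|W|\le kn^9\le M$. Since $A$ is linked, $X$ is connected in the graph that joins vertices at distance at most $18$. So there are at most $M(en^{18})^k$ possibilities for $X$ of size $k$.

\smallskip
\textbf{Claim.} There is $c_1>0$ such that $\tau_W(\mC)\ge c_1(n^2+kn)$ whenever $\mC_0=A$.

\smallskip
\textit{Proof of the Claim.} Let $U\subseteq W$ and $f=f_\mC(U)$. Since $|U|\le M$, Lemma~\ref{lem:geom}(ii) gives $|U|\le n^2|\partial U|\le n^3f$. In particular $f\ge n^2$ if $|U|\ge n^5$. If $|U|<n^5$, the same lemma gives $|\partial U|/d\ge|U|/2$. Lemma~\ref{lem:geom}(i), applied to $\lfloor n/2\rfloor$ elements of $A$, gives $|N(A)|\ge n^2/5$. Hence $f\ge|U|/2+\max\{0,n^2/5-|U|\}\ge n^2/10$ in this case.

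It remains to show that $k=O(f/n)$. The $m=\lfloor n/2\rfloor$ generators $s_1,s_3,s_5,\dots$ commute. From $x\in X$, walk four steps along distinct generators chosen at random from this list. Then the first step ends outside $U$, or one of the other three steps uses an edge of $\partial U$, or the walk ends in $U$. A given edge not containing $x$ is used with probability at most $1/(m(m-1))$, and the endpoint is uniform on $\binom m4$ vertices. The balls of radius $4$ around the points of $X$ are disjoint, so summing over $x$ gives
\[
k\le\frac{|N(A)\setminus U|}{m}+\frac{|\partial U|}{m(m-1)}+\frac{|U|}{\binom m4}=O(f/n).
\]
This proves the Claim.

\smallskip
For each $X$, apply Theorem~\ref{thm:container} with $t=c_1(n^2+kn)$. The sum in the statement is then at most
\[
M(1+\lambda)^{-c_1n^2/6}\sum_{k\ge1}\bigl(en^{18}(1+\lambda)^{-c_1n/6}\bigr)^k.
\]
For large $C$ the series is at most $1$, and $M\le e^{\lambda n^2/C}$. The lemma follows with $c_2=c_1/24$.
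\end{proof}

We can now count the detecting codes.

\begin{theorem}\label{thm:count}
There are absolute constants $C,c_2>0$ such that the following holds as $n\to\infty$, uniformly for $C\log n/n\le\lambda\le1$. For every integer $1\le k\le n/4$,
\[
Z_n(\lambda)=2(1+\lambda)^{n!/2}\exp\left(\sum_{j=1}^{k-1}L_j+O\Bigl(\frac{n!\,n^{5k}}{(1+\lambda)^{k(n-k)}}+e^{-c_2\lambda n^2}\Bigr)\right).
\]
The error term is $o(1)$ for $k=\lceil2\log n/\log(1+\lambda)\rceil$. Moreover, with probability $1-o(1)$ the random code has $(1+o(1))\rho M$ words in one coset of $A_n$ and $(1+o(1))L_1$ words in the other.
\end{theorem}

\begin{proof}
Call a linked subset of $V_0$ with at most $n/2$ elements a \emph{polymer}. Let $\Xi(z)$ be the sum of $w(A)z^{|A|}$ over the sets $A\subseteq V_0$ all of whose components are polymers. The coefficient of $z^j$ in $\log\Xi(z)$ is $L_j$ for $j\le n/2$. Let $\mathcal J_i$ be the family of detecting codes for which every component of $\mC_i$ has at most $n/2$ elements. By symmetry, each of $\mathcal J_0$ and $\mathcal J_1$ has weight $(1+\lambda)^M\Xi(1)$, and $\Xi(1)\ge1$.

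By Lemma~\ref{lem:large} and the multiplicativity of $w$, the codes outside $\mathcal J_0$ with $|\mC_0|\le n!/n^{12}$ have weight at most $(1+\lambda)^M\Xi(1)\bigl(\exp(e^{-c_2\lambda n^2})-1\bigr)$. The same holds for the other coset. Together with Lemma~\ref{lem:global}, this bounds the weight of all codes outside $\mathcal J_0\cup\mathcal J_1$. A code in $\mathcal J_0\cap\mathcal J_1$ satisfies $|\mC_i|\,n/2\le|N(\mC_i)|\le M$ for both $i$, by Lemma~\ref{lem:geom}(i). These codes therefore have weight at most $(en/2)^{4M/n}\le(1+\lambda)^{M/2}$. We conclude that
\begin{equation}\label{eq:twophases}
Z_n(\lambda)=\bigl(2+O(e^{-c_2\lambda n^2})\bigr)(1+\lambda)^M\,\Xi(1),
\end{equation}
and that the random code lies in $\mathcal J_0\cup\mathcal J_1$ with probability $1-o(1)$.

We estimate $\Xi$ with the Koteck\'y--Preiss theorem~\cite{KP}, in the form used in~\cite{JP}. A \emph{cluster} is a sequence $K=(A_1,\dots,A_p)$ of polymers with linked union. Its term $u(K)$ in the cluster expansion is $\prod_iw(A_i)z^{|A_i|}$ times a coefficient independent of $z$. Suppose that $z\ge0$, that $\gamma$ is a nonnegative function on polymers, and that every polymer $A$ satisfies
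\begin{equation}\label{eq:KP}
\sum_{A':\,A\cup A'\text{ linked}}w(A')z^{|A'|}e^{|A'|+\gamma(A')}\le|A|.
\end{equation}
The theorem states that then $\log\Xi(z)=\sum_Ku(K)$, and that the sum of $|u(K)|\exp(\sum_i\gamma(A_i))$ over the clusters whose union with a given polymer $A$ is linked is at most $|A|$.

Let $0\le z\le2$. Put $q(j)=j(\theta(n-j)-5\log n)$ and $\gamma(A)=\min\{|A|,k\}\,q(k)/k\ge0$. Every polymer has $\gamma(A)\le q(|A|)$. This is clear for $|A|\le k$, and for $k\le j\le n/2$ we have
\[
q(j)-q(k)=(j-k)\bigl(\theta(n-j-k)-5\log n\bigr)\ge0.
\]
By Lemma~\ref{lem:geom}(i) and $\lambda\le1$, it follows that $w(A)e^{\gamma(A)}\le n^{-5|A|}$. The left-hand side of~\eqref{eq:KP} is thus at most $n^2|A|\sum_{j\ge1}(en^2)^j(2e)^jn^{-5j}\le|A|$, as required. A cluster with $\sum_i|A_i|\ge k$ has $\sum_i\gamma(A_i)\ge q(k)$. Summing the conclusion of the theorem over the $M$ polymers of size one, we get
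\begin{equation}\label{eq:tail}
\Bigl|\log\Xi(z)-\sum_{j=1}^{k-1}L_jz^j\Bigr|\le Me^{-q(k)}=\frac{M\,n^{5k}}{(1+\lambda)^{k(n-k)}}.
\end{equation}
With~\eqref{eq:twophases}, this is the stated formula. For $k=\lceil2\log n/\theta\rceil$ and large $C$, we have $k\le n/4$ and $q(k)\ge\frac43n\log n$, so the error is $o(1)$.

Finally, condition on $\mC\in\mathcal J_0$. The bound~\eqref{eq:tail} with $k=2$ is $o(L_1)$, so
\[
\EE\,z^{|\mC_0|}=\Xi(z)/\Xi(1)=\exp\bigl((z-1+o(1))L_1\bigr).
\]
As $L_1\to\infty$, Markov's inequality with $z$ on either side of $1$ gives $|\mC_0|=(1+o(1))L_1$ with probability $1-o(1)$. In that case $|N(\mC_0)|=o(M)$. Given $\mC_0$, the variable $|\mC_1|$ is binomial with parameters $M-|N(\mC_0)|$ and $\rho$, which proves the last assertion.
\end{proof}

\begin{corollary}\label{cor:count}
The number of codes $\mC\subseteq\Sn$ of minimum Kendall-$\tau$ distance at least two is
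\[
(2+o(1))\,2^{n!/2}\exp\Bigl(\sum_{j=1}^{\lfloor\log_2n\rfloor-1}L_j(n,1)\Bigr).
\]
All but a fraction $o(1)$ of them have $(1+o(1))n!/4$ words in one coset of $A_n$ and $(1+o(1))n!/2^n$ words in the other.
\end{corollary}

\begin{proof}
Take $\lambda=1$ and $k=\lfloor\log_2n\rfloor$ in Theorem~\ref{thm:count}. Since $2^k>n/2$, the first error term is at most $n!\,(2/n)^ne^{O(\log^2n)}=o(1)$.
\end{proof}

\section{The Parity Threshold}\label{sec:threshold}

In this section we fix $c>0$, set $\lambda=c/n$, and let $\mC$ be the random code. Constants may depend on $c$. The limiting sizes of $\mC_0$ and $\mC_1$ will be given by the maximizers of the following function.

\begin{notation}
For $0\le a\le c$ let $g(a)=a(1+\log(c/a))$, with $g(0)=0$, and let $G(a)=g(a)+ce^{-a}$. Let $a_-$ and $a_+$ be the smallest and the largest solution of $a=c\exp(-ce^{-a})$.
\end{notation}

\begin{lemma}\label{lem:G}
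The maximizers of $G$ are exactly $a_-$ and $a_+$, and $a_\mp=ce^{-a_\pm}$. We have $a_-=a_+$ if and only if $c\le e$.
\end{lemma}

\begin{proof}
We have $G'(a)=\log(c/a)-ce^{-a}$, which is positive near $0$ and negative at $c$, and $G''(a)=(cae^{-a}-1)/a$. The critical points are the solutions of $a=c\exp(-ce^{-a})$. They are permuted by the decreasing map $a\mapsto ce^{-a}$ and include its fixed point $a_0$. If $c\le e$, then $G$ is strictly concave and $a_0$ is the only critical point. If $c>e$, then $a_0>1$ and $G''(a_0)=a_0-1/a_0>0$. Since $G''$ has at most two zeros, there is then exactly one further critical point on each side of $a_0$. Both are local maxima, with the same value $a_++a_-+a_+a_-$.
\end{proof}

Entropy will show that the local density of $\mC_0$ is close to $a_-/n$ or $a_+/n$ almost everywhere. It cannot exclude that both values occur in different regions, because an interface may cost less than the error in the entropy estimate. For that purpose we prove a strict correlation inequality. The comparison is modelled on~\cite{Lat}, and the switching argument in its proof is the disagreement method of~\cite{BS}. It is essential for us that the exponent $5$ below does not depend on $L$.

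\begin{lemma}\label{lem:strict}
Fix an integer $L\ge1$. There is $\kappa>0$ such that the following holds for large $n$. Let $\Omega\subseteq V_0$ have pairwise distances at least $8$, and put $p(\omega)=\Pr(\mC\cap\Omega=\omega)$. For all $\omega,\omega'\subseteq\Omega$,
\[
p(\omega\cup\omega')\,p(\omega\cap\omega')\ge p(\omega)\,p(\omega')\exp\Bigl(\kappa n^{-5}\bigl\langle\one_{\omega\setminus\omega'},P^L\one_{\omega'\setminus\omega}\bigr\rangle\Bigr).
\]
\end{lemma}

\begin{proof}
All values of $p$ are positive. By adding the elements of $\omega\setminus\omega'$ and $\omega'\setminus\omega$ one at a time and telescoping, it suffices to prove that
\begin{equation}\label{eq:mixed}
\log\frac{p(\zeta\cup\{u,v\})\,p(\zeta)}{p(\zeta\cup\{u\})\,p(\zeta\cup\{v\})}\ge\kappa n^{-5}P^L(u,v)
\end{equation}
for distinct $u,v\in\Omega$ and $\zeta\subseteq\Omega':=\Omega\setminus\{u,v\}$.

Condition on $\mC\cap\Omega'=\zeta$. Then $\mC\setminus\zeta$ is an independent set $I$ of the graph $\Gamma'$ obtained by deleting $\Omega'\cup N(\zeta)$, chosen with probability proportional to $\lambda^{|I|}$. Let $I,I'$ be two independent samples. The ratio in~\eqref{eq:mixed} equals
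\[
\Pr(u,v\in I\setminus I')\,\big/\,\Pr(u\in I\setminus I',\ v\in I'\setminus I).
\]
Along a path in $\Gamma'[I\triangle I']$ the vertices alternate between $I$ and $I'$. Since $u$ and $v$ are both even, they lie in different connected components of this graph in the event of the denominator. Exchanging $I$ and $I'$ on the component of $v$ preserves probabilities. Hence the numerator exceeds the denominator by exactly
\[
q=\Pr\bigl(u,v\in I\setminus I'\text{ and they are connected in }\Gamma'[I\triangle I']\bigr).
\]
The left-hand side of~\eqref{eq:mixed} is therefore at least $\log(1+q)\ge q/2$. This suffices if $\dk(u,v)>L$.

Now let $u=u_0,u_1,\dots,u_\ell=v$ be a geodesic in $\Gamma$, with $\ell\le L$. Each $u_k$ has at most one point of $\Omega$ within distance $3$. So there is a set $\Sigma$ of at most $4L+3$ generators, including those used by the geodesic, such that all the $u_k$ and all these points lie in $u\langle\Sigma\rangle$. Choose distinct generators $s_i,s_j\notin\Sigma$ that commute with all of $\Sigma$. Then
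\[
u,\ us_i,\ u_0s_is_j,\ u_1s_is_j,\ \dots,\ u_\ell s_is_j,\ vs_i,\ v
\]
is a path in $\Gamma$ with $\ell+5$ vertices. A point of $\Omega$ within distance $1$ of $u_ks_is_j$ would be within distance $3$ of $u_k$, and so would lie in $u\langle\Sigma\rangle$. This is impossible, since by~\eqref{eq:once} the vertex $u_ks_is_j$ is at distance at least $2$ from that coset. The vertices $u,us_i,vs_i,v$ are at distance at least $7$ from $\Omega'$. Hence the path lies in $\Gamma'$.

The event defining $q$ occurs if $I$ contains the even vertices of the path and $I'$ contains the odd ones. Deleting one vertex from a graph reduces the total weight of its independent sets by a factor of at most $1+\lambda$. So $\Pr(J\subseteq I)\ge(\lambda(1+\lambda)^{-n})^{|J|}$ for every independent set $J$ of $\Gamma'$, and $q\ge(ce^{-c}/n)^{\ell+5}$. Lemma~\ref{lem:geom}(iii) gives $P^L(u,v)\le(4L)^Ln^{-\ell}$, and~\eqref{eq:mixed} follows.
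\end{proof}

We deduce that the smoothed density of even codewords, which has order $1/n$, is nearly the same everywhere. The exponents have not been optimized.

\begin{proposition}\label{prop:homog}
Let $R=250$ and $\varphi=P^R\one_{\mC_0}$. For large $n$ and every $x\in V_0$,
\[
\EE\,\bigl|\varphi(x)-|\mC_0|/M\bigr|\le n^{-2}.
\]
\end{proposition}

\begin{proof}
Let $s=s_is_j$ with $|i-j|\ge2$. By symmetry, $\beta=\EE|\varphi(x)-\varphi(xs)|$ does not depend on $x\in V_0$. It suffices to show that $\beta\le n^{-4}$ for every such $s$. Indeed, the identity $s_as_b=(s_as_k)(s_ks_b)$ shows that every even permutation is a product of at most $n^2$ such elements, and $|\mC_0|/M$ is the average of $\varphi$ over $V_0$. Suppose then that $\beta>n^{-4}$.

\smallskip
\textbf{Step 1: two independent profiles cross.} For $\psi,\psi':V_0\to[0,1]$ let
\[
\chi(\psi,\psi')=\frac1M\sum_{x\in V_0}\bigl(\psi(x)-\psi'(x)\bigr)_+\bigl(\psi'(xs)-\psi(xs)\bigr)_+,
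\]
where $y_+=\max\{y,0\}$. In each argument, $\chi$ is $(2/M)$-Lipschitz for the norm $\|\cdot\|_1$.

Left multiplication by the even permutation $xsx^{-1}$ exchanges $x$ and $xs$. So the pair $(\varphi(x),\varphi(xs))$ is exchangeable, and $\Pr(\varphi(x)-\varphi(xs)\ge\beta/2)\ge\beta/4$. By averaging over $y\in[0,1]$, we find $y$ such that
\[
\Pr\bigl(\varphi(x)\ge y+\beta/8,\ \varphi(xs)\le y-\beta/8\bigr)\ge\beta^2/16.
\]
The same holds with $x$ and $xs$ exchanged. For an independent copy $\varphi'$ of $\varphi$, it follows that
\[
\EE\,\chi(\varphi,\varphi')\ge(\beta^2/16)^2(\beta/4)^2\ge2n^{-25}.
\]

\smallskip
\textbf{Step 2: the crossing is visible on a sparse set.} Let $\Omega_0$ contain each vertex of $V_0$ independently with probability $\varepsilon=n^{-33}$. Let $\Omega$ consist of the points of $\Omega_0$ that have no other point of $\Omega_0$ within distance $6$. Its pairwise distances are even, hence at least $8$. For $\omega\subseteq\Omega$ put $\psi_\omega=\min\{1,\varepsilon^{-1}P^R\one_\omega\}$. For a fixed $A\subseteq V_0$, Lemma~\ref{lem:geom}(iii) gives
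\[
\EE\,\bigl\|P^R(\varepsilon^{-1}\one_{A\cap\Omega_0}-\one_A)\bigr\|_2^2\le\varepsilon^{-1}\sum_{x\in A}P^{2R}(x,x)=O(Mn^{-217}).
\]
Also $\varepsilon^{-1}\EE|\Omega_0\setminus\Omega|\le\varepsilon n^6M=n^{-27}M$. Hence $\EE\|\psi_{A\cap\Omega}-P^R\one_A\|_1\le2n^{-27}M$. By Step 1, we can therefore fix $\Omega$ so that $\EE\,\chi(\psi_\omega,\psi_{\omega'})\ge n^{-25}$, where $\omega,\omega'$ are independent copies of $\mC\cap\Omega$. As $\chi\le1$,
\begin{equation}\label{eq:cross}
\Pr\bigl(\chi(\psi_\omega,\psi_{\omega'})\ge\tfrac12n^{-25}\bigr)\ge\tfrac12n^{-25}.
\end{equation}

\smallskip
\textbf{Step 3: there are few profiles.} Apply Lemma~\ref{lem:net} with $W=\Sn$, $\delta=n^{-1/4}$, $\eta=n^{-62}$ and $r=204$. Assigning a net point to each subset of $\Omega$ divides these subsets into at most $\exp(n^{-101}M)$ cells. If $\omega_1,\omega_2$ lie in one cell, then $\|P^R(\one_{\omega_1}-\one_{\omega_2})\|_2\le(2\eta+\delta^R)\sqrt{n!}$, and so $\|\psi_{\omega_1}-\psi_{\omega_2}\|_1\le n^{-28}M$. Let $p$ be the law of $\mC\cap\Omega$. By~\eqref{eq:cross} and the pigeonhole principle, there are cells $\mathcal E,\mathcal E'$ with
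\begin{equation}\label{eq:cells}
p(\mathcal E)\,p(\mathcal E')\ge\exp(-3n^{-101}M)
\end{equation}
such that $\chi(\psi_\omega,\psi_{\omega'})\ge n^{-26}$ for \emph{all} $\omega\in\mathcal E$ and $\omega'\in\mathcal E'$.

\smallskip
\textbf{Step 4: the contradiction.} We have $(\psi_\omega-\psi_{\omega'})_+\le\varepsilon^{-1}P^R\one_{\omega\setminus\omega'}$ and $P^2(x,xs)\ge n^{-2}$. For $\omega\in\mathcal E$ and $\omega'\in\mathcal E'$, this gives
\[
\bigl\langle\one_{\omega\setminus\omega'},P^{2R+2}\one_{\omega'\setminus\omega}\bigr\rangle\ge n^{-2}\varepsilon^2M\,\chi(\psi_\omega,\psi_{\omega'})\ge n^{-94}M.
\]
The four functions theorem~\cite{AD} states that if nonnegative functions on the subsets of $\Omega$ satisfy $f_1(\omega)f_2(\omega')\le f_3(\omega\cup\omega')f_4(\omega\cap\omega')$ for all $\omega,\omega'$, then $\sum f_1\sum f_2\le\sum f_3\sum f_4$. By Lemma~\ref{lem:strict} with $L=2R+2$, it applies to $f_1=\exp(\kappa n^{-99}M)\,p\one_{\mathcal E}$, $f_2=p\one_{\mathcal E'}$ and $f_3=f_4=p$. Thus $p(\mathcal E)p(\mathcal E')\le\exp(-\kappa n^{-99}M)$, which contradicts~\eqref{eq:cells} for large $n$.
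\end{proof}

We come to the second main result.

\begin{theorem}\label{thm:threshold}
Fix $c>0$ and let $\mC$ be the random code with parameter $\lambda=c/n$. As $n\to\infty$, the vector
\[
\frac{2}{(n-1)!}\,\bigl(|\mC\cap A_n|,\ |\mC\setminus A_n|\bigr)
\]
converges in distribution to the uniform distribution on $\{(a_+,a_-),(a_-,a_+)\}$. In particular, the proportion of even codewords tends to $1/2$ in probability if and only if $c\le e$.
\end{theorem}

\begin{proof}
Let $F_i=V_i\setminus N(\mC)$. Given $\mC_1$, the set $\mC_0$ contains each element of $F_0$ independently with probability $\rho$, and the same holds with the cosets exchanged. Put $\alpha=P\one_{F_0}$. Uniformly in $y\in V_1$,
\begin{equation}\label{eq:free}
\Pr(y\in F_1\mid\mC_1)=(1-\rho)^{d\alpha(y)}=e^{-c\alpha(y)}+o(1).
\end{equation}

Apply Lemma~\ref{lem:net} with $W=\Sn$, $\delta=\eta=n^{-1/8}$ and $r=2$, and let $\Phi$ be the net point assigned to $F_0$. It is a function of $\mC_1$, its Shannon entropy satisfies $H(\Phi)=o(M/d)$, and $\|\alpha-P\Phi\|_2^2=o(M)$. For $x\in V_0$ put
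\[
a(x)=d\,\Pr(x\in\mC_0\mid\Phi)=d\rho\,\Pr(x\in F_0\mid\Phi)\in[0,c],
\]
and put $a=0$ on $V_1$. Then $Pa=d\rho\,\EE(\alpha\mid\Phi)$. Conditional expectation minimizes the mean square error and $d\rho\to c$, so
\begin{equation}\label{eq:alpha}
\EE\|c\alpha-Pa\|_2^2=o(M).
\end{equation}

Since $Z_n(\lambda)=\sum_{A\subseteq V_0}\lambda^{|A|}(1+\lambda)^{M-|N(A)|}$, Jensen's inequality gives
\begin{equation}\label{eq:gibbs}
\log Z_n(\lambda)\ge H(A)+\EE|A|\log\lambda+\theta\,\EE(M-|N(A)|)
\end{equation}
for every random set $A\subseteq V_0$, with equality for $A=\mC_0$. First let $A$ contain each vertex independently with probability $a_+/d$. This gives $d\log Z_n(\lambda)\ge M(\max G-o(1))$.

Next take $A=\mC_0$. We have $H(\mC_0)\le H(\Phi)+\sum_xH(\one_{\mC_0}(x)\mid\Phi)$, and a Bernoulli variable of mean $q$ has entropy at most $q(1-\log q)$. Using $d\theta\le d\lambda\le c$, \eqref{eq:free} and~\eqref{eq:alpha}, the equality case of~\eqref{eq:gibbs} yields
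\[
d\log Z_n(\lambda)\le\EE\sum_{x\in V_0}g(a(x))+\EE\sum_{y\in V_1}ce^{-Pa(y)}+o(M).
\]
On $(0,c]$ we have $g''\le-1/c$. Averaging over the neighbourhood of each $y\in V_1$ therefore gives
\[
\sum_{x\in V_0}g(a(x))\le\sum_{y\in V_1}g(Pa(y))-\frac{\|a\|_2^2-\|Pa\|_2^2}{2c}.
\]
Comparing the upper and lower bounds, and noting that both quantities below are nonnegative, we obtain
\begin{equation}\label{eq:tight}
\EE\sum_{y\in V_1}\bigl(\max G-G(Pa(y))\bigr)=o(M),\qquad\EE\bigl(\|a\|_2^2-\|Pa\|_2^2\bigr)=o(M).
\end{equation}

The eigenvalues of $P^2$ lie in $[0,1]$, so $\|a-P^2a\|_2^2\le\|a\|_2^2-\|Pa\|_2^2$. Since $R=250$ is even and fixed, it follows that $\EE\|a-P^Ra\|_1=o(M)$. Let $\bar a=d\,\EE(|\mC_0|\mid\Phi)/M\in[0,c]$. As $P^Ra=d\,\EE(\varphi\mid\Phi)$, Proposition~\ref{prop:homog} gives $\EE\|P^Ra-\bar a\one_{V_0}\|_1\le M/n$. Consequently
\begin{equation}\label{eq:const}
\EE\|Pa-\bar a\one_{V_1}\|_1=o(M).
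\end{equation}
By~\eqref{eq:tight}, \eqref{eq:const} and the uniform continuity of $G$, we have $\EE(\max G-G(\bar a))\to0$. By Lemma~\ref{lem:G}, the distance from $\bar a$ to $\{a_-,a_+\}$ tends to zero in probability.

It remains to pass to the sizes of $\mC_0$ and $\mC_1$. From here on, error terms tend to zero in probability. By~\eqref{eq:alpha} and~\eqref{eq:const}, $\|c\alpha-\bar a\one_{V_1}\|_1=o(M)$. Given $\mC_1$, the variable $|\mC_0|$ is binomial with mean $\rho\sum_y\alpha(y)=(\bar a+o(1))M/n$. Given $\mC_1$, the variable $|F_1|$ has mean $(e^{-\bar a}+o(1))M$ by~\eqref{eq:free}. Its variance is at most $n^2M$, because each event $y\in F_1$ is correlated with at most $n^2$ of these events. Given $\mC_0$, the variable $|\mC_1|$ is binomial with mean $\rho|F_1|$. Chebyshev's inequality now gives
\[
\frac nM\bigl(|\mC_0|,|\mC_1|\bigr)=(\bar a,ce^{-\bar a})+o(1).
\]
By Lemma~\ref{lem:G}, this vector approaches the set $\{(a_+,a_-),(a_-,a_+)\}$. Left multiplication by a transposition exchanges the cosets and preserves the law of $\mC$, so the two points are equally likely in the limit.
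\end{proof}

\section{Conclusion}

We showed that the parity structure of the $2$-balanced codes is shared, up to an exponentially small fraction of the codewords, by almost all codes of minimum distance at least two. We counted these codes asymptotically, with any weight $C\log n/n\le\lambda\le1$. For $\lambda=c/n$ with $c$ fixed, we showed that one parity prevails exactly when $c>e$. Two questions remain open.

\begin{enumerate}
\item Does one coset contain almost all codewords when $n\lambda\to\infty$ and $\lambda<C\log n/n$? In this range the number of containers in Lemma~\ref{lem:containers} is too large for our argument, and the constant in Lemma~\ref{lem:strict} deteriorates.

\item Does Theorem~\ref{thm:threshold} have an analogue for codes of prescribed cardinality? It suggests that almost all detecting codes with $\lfloor b\,(n-1)!\rfloor$ words are split evenly between the cosets if $b\le1$, and unevenly if $b>1$.
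\end{enumerate}

\begin{thebibliography}{99}

\bibitem{AD} R.~Ahlswede and D.~E. Daykin. An inequality for the weights of two families of sets, their unions and intersections. \emph{Z. Wahrsch. Verw. Gebiete} 43, 1978.

\bibitem{ABS} S.~Arora, B.~Barak, and D.~Steurer. Subexponential algorithms for unique games and related problems. \emph{J. ACM} 62, 2015.

\bibitem{BM} A.~Barg and A.~Mazumdar. Codes in permutations and error correction for rank modulation. \emph{IEEE Trans. Inform. Theory} 56, 2010.

\bibitem{BS} J.~van den Berg and J.~E. Steif. Percolation and the hard-core lattice gas model. \emph{Stochastic Process. Appl.} 49, 1994.

\bibitem{BB} A.~Bj\"orner and F.~Brenti. \emph{Combinatorics of Coxeter Groups}. Springer, 2005.

\bibitem{BE} S.~Buzaglo and T.~Etzion. Bounds on the size of permutation codes with the Kendall $\tau$-metric. \emph{IEEE Trans. Inform. Theory} 61, 2015. arXiv:1408.4963.

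\bibitem{CDKP} C.~Carlson, E.~Davies, A.~Kolla, and A.~Potukuchi. A spectral approach to approximately counting independent sets in dense bipartite graphs. In \emph{Proc. ICALP}, 2024.

\bibitem{CDE} M.~Collares, J.~Doolittle, and J.~Erde. The evolution of random subgraphs of the permutahedron. arXiv:2404.17260.

\bibitem{CEGK} M.~Collares, J.~Erde, A.~Geisler, and M.~Kang. Counting independent sets in expanding bipartite regular graphs. Preprint, 2025.

\bibitem{Lat} \emph{The critical activity of the lattice hard-core model}. Preprint, arXiv:2612.37337, 2026.

\bibitem{Fin} H.~Finner. A generalization of H\"older's inequality and some probability inequalities. \emph{Ann. Probab.} 20, 1992.

\bibitem{Gal} D.~Galvin. A threshold phenomenon for random independent sets in the discrete hypercube. \emph{Combin. Probab. Comput.} 20, 2011.

\bibitem{HP} D.~Hadas and R.~Peled. On the critical fugacity of the hard-core model on regular bipartite graphs. arXiv:2603.27144, 2026.

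\bibitem{JR} B.~Jany and A.~Ravagnani. $t$-Balanced codes with the Kendall-$\tau$ metric. arXiv:2405.14228, 2024.

\bibitem{JMP} M.~Jenssen, A.~Malekshahian, and J.~Park. A refined graph container lemma and applications to the hard-core model on bipartite expanders. Preprint, 2024.

\bibitem{JP} M.~Jenssen and W.~Perkins. Independent sets in the hypercube revisited. \emph{J. London Math. Soc.} 102, 2020.

\bibitem{JSB} A.~Jiang, M.~Schwartz, and J.~Bruck. Correcting charge-constrained errors in the rank-modulation scheme. \emph{IEEE Trans. Inform. Theory} 56, 2010.

\bibitem{Kahn} J.~Kahn. An entropy approach to the hard-core model on bipartite graphs. \emph{Combin. Probab. Comput.} 10, 2001.

\bibitem{KW} D.~J. Kleitman and K.~J. Winston. On the number of graphs without 4-cycles. \emph{Discrete Math.} 41, 1982.

\bibitem{KS} A.~D. Korshunov and A.~A. Sapozhenko. The number of binary codes with distance 2. \emph{Problemy Kibernet.} 40, 1983.

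\bibitem{KP} R.~Koteck\'y and D.~Preiss. Cluster expansion for abstract polymer models. \emph{Comm. Math. Phys.} 103, 1986.

\bibitem{Sap} A.~A. Sapozhenko. On the number of connected subsets with given cardinality of the boundary in bipartite graphs. \emph{Metody Diskret. Analiz.} 45, 1987.

\end{thebibliography}

\end{document}
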